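\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{result}{Result}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Sv}{\mathbb{S}}
\newcommand{\Tv}{\mathbb{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ct}{\check{t}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diam}{\operatorname{diam}}

\title{\bf Limits on localizing peaks of a standardized field after selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
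\maketitle

\begin{abstract}
The Wald ellipsoid for the location of a signal peak with curvature $1/\delta$ has volume of order $\delta^d$. We ask when this order is compatible with coverage conditional on selection, for a smooth Gaussian field with known covariance and unit variance, as $\delta\to0$. Our lower bounds are locally minimax and apply to procedures that use the entire field. Suppose first that selection is not randomized and that the threshold exceeds the true height by an amount comparable to the curvature. Then a region with level $1-\alpha$ has volume $O(\delta^d)$ with limiting probability at most $\alpha^\rho$, where $\rho\in(0,1)$ is the share of the smallest observed curvature that is due to selection. Suppose next that the signal has the shape of the covariance kernel, that its height is within $O(1)$ of the threshold, and that coverage is required at every well-conditioned peak of diverging curvature. Without randomization the optimal expected volume has order $\delta^{\min\{d,\,d/2+1\}}$, so the Wald order is unattainable when $d\geq3$. Selecting with added noise of variance $\zeta\delta^2\log(1/\delta)$ restores that order if $\zeta>d-2$, and does not if $\zeta<d-2$. One explicit ellipsoid attains these bounds.
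\end{abstract}

\section{Introduction}

A common way to analyze a noisy image is to report the local maxima that clear a threshold \citep{SW95,CS17}. Each reported peak raises the question of where the corresponding maximum of the signal lies. When detection is certain this is a regular estimation problem. If the signal has curvature $1/\delta$ at its maximum, a Wald ellipsoid with diameter of order $\delta$ has asymptotically nominal coverage \citep{DNS22}.

\citet{GT25} study the case in which detection is uncertain, and ask for coverage conditional on selection. They find that selection makes the observed location more precise, by an amount that depends on the unknown signal. They prove that the Wald ellipsoid remains valid when $(u-m)_+\delta\to0$, where $u$ is the threshold and $m$ is the true height. For higher thresholds they propose selecting peaks from a randomized field, and support the proposal with heuristic calculations and simulations.

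This leaves three questions. Does the restriction on the threshold come from the Wald ellipsoid or from the problem? What does coverage at weak peaks cost at strong ones? And how much randomization is needed?

Our answers rest on one observation. A weak peak that noise has lifted over the threshold has, to leading order, the same observed height and curvature as a stronger peak, but it lies much further from the true maximum. We show that for a least favorable family of signals, the only statistic that helps to separate the two cases is the overshoot of the observed height above the threshold. Without randomization the overshoot of a weak peak behaves like a single exponential variable, and the separation is imperfect.

\subsection{Summary of contributions}

We work in the high-curvature model of \citet{GT25}, with a known, smooth, unit-variance covariance kernel. Coverage is asymptotic and may be conservative. Size is measured in the worst case over a shrinking neighborhood of a given signal.
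\begin{itemize}
\item \emph{Probability of localization.} When $u-m\asymp1/\delta$ and the randomization variance $\gamma$ is $O(\delta^2)$, we find the largest limiting probability with which a valid region can have volume $O(\delta^d)$. It is less than one. For $\gamma=0$ it equals $\alpha^\rho$, where $\rho=(u-m)/(u-m+1/\delta)$.
\item \emph{A necessary and sufficient condition.} When $(u-m)_+=O(1/\delta)$, valid regions of volume $O_P(\delta^d)$ exist if and only if $\delta\min\{(u-m)_+,\gamma^{-1/2}\}\to0$. For $\gamma=0$ this is the condition of Green and Taylor.
\item \emph{Critical dimension and critical randomization.} Let the signal have the shape of the kernel, let $u=m+O(1)$, and require coverage at all well-conditioned peaks of diverging curvature, whatever their height. With $\gamma=\zeta\delta^2\log(1/\delta)$, the optimal expected volume is $\delta^{\min\{d,(d+2+\zeta)/2\}+o(1)}$.
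\item \emph{Other coverage criteria.} The bound in the first item persists if coverage is required only on a narrow range of $\rho$, provided it is asymptotically exact there. For a Gaussian kernel and a wider Gaussian signal, a similar bound holds under the marginal criterion of Green and Taylor.
\end{itemize}

\subsection{Previous work}

\citet{GT25} derive the post-selection law of a peak to second order from the Kac--Rice formula, and identify its limiting precision matrix. Our Proposition~\ref{prop:law} is a first-order version of their result. We prove it again because we need it for thresholds arbitrarily far above the signal. Their paper contains no lower bounds on the size of confidence regions, and we know of none for the location of a selected peak.

Lower bounds are available for selected \emph{means}. \citet{KL21} show that polyhedral intervals typically have infinite expected length. \citet{HT25} reach the same conclusion for every interval with exact selective coverage for a winning normal mean, and \citet{Ota26} gives lower bounds under both exact and conservative coverage after Lasso selection. A fixed amount of randomization \citep{FST14,TT18} makes the length bounded \citep{KL20}. These results concern the analogue of the peak's height. The location behaves differently: it can still be estimated at rate $\delta$ after selection, and the difficulty lies in estimating its precision.

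In this respect our problem is closer to weak identification, where valid sets must sometimes be unbounded \citep{GH87,Duf97}. A nearly flat peak plays the role of a nearly unidentified parameter. We also borrow three standard devices. These are the relation between volume and false coverage \citep{Pra61}, the mixing of likelihood ratios over the position of a signal \citep{SY00}, and the use of a preliminary confidence bound for a nuisance parameter \citep{BB94}.

\subsection{Outline}

Section~\ref{sec:model} describes the model and states the main results informally. Section~\ref{sec:law} gives the limiting law of a selected peak. Section~\ref{sec:prob} bounds the probability of localization and constructs a region that attains the bound. Section~\ref{sec:volume} treats expected volume, Section~\ref{sec:other} treats exact and marginal coverage, and Section~\ref{sec:discussion} concludes. The remaining proofs follow the references.

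\section{Localizing a selected peak}
\label{sec:model}

\subsection{Signal-plus-noise model}

We observe $Y=\mu+\epsilon$ on a compact set $\cT\subset\R^d$. The noise $\epsilon$ is a centered Gaussian field with known covariance $K$, and $K(t,t)=1$. We assume that $K\in C^8(\R^d\times\R^d)$ has bounded derivatives, so that $\epsilon$ has $C^3$ paths, and that the eigenvalues of $\Lambda_t=\mathrm{Cov}[\nabla\epsilon_t]$ are bounded away from zero. The kernel, the dimension and the level $\alpha\in(0,1)$ are fixed. Everything else may depend on an index $n$, which we usually suppress and which may range over any infinite set of positive integers.

Let $t^*$ be a nondegenerate local maximum of $\mu$, and write
\[
m=\mu_{t^*},\qquad A=-\nabla^2\mu_{t^*},\qquad \Lambda=\Lambda_{t^*},\qquad \lambda=\lambda_{\min}(\Lambda^{-1}A),\qquad \delta=1/\lambda .
\]
A sequence of signals with marked peaks is \emph{regular} if $\lambda\to\infty$ and there are constants $c_0,C_0>0$ such that $B(t^*,c_0)\subset\cT$, $\mu$ is $C^4$ on this ball, and $\|\nabla^j\mu\|\leq C_0\lambda$ there for $j=2,3,4$. These are the signal conditions in (A1)--(A5) of \citet{GT25}, imposed at the peak of interest. A signal is \emph{matched} if it equals $\lambda K(\cdot,t^*)$ plus a constant. Matched signals appear in \citet{SW95} and in the first two experiments of \citet{GT25}.

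We write $|\cdot|$ for the volume of a set, $\phi$ and $\Psi$ for the standard normal density and survival function, and $q(x)$ for the upper $x$-quantile of $\chi^2_d$. Constants $c,C$ do not depend on $n$.

\subsection{Selection and valid regions}

Fix thresholds $u=u_n$ and bounded randomization variances $\gamma=\gamma_n\geq0$. Peaks are selected from
\[
X=Y+\sqrt\gamma\,\omega,
\]
where $\omega$ is an independent copy of $\epsilon$. Put $\sigma^2=1+\gamma$ and $p=\gamma/(1+\gamma)$. A \emph{discovery} is a point $t$ with $\nabla X_t=0$, $\nabla^2X_t\prec0$ and $X_t>u$. Let $\Q_\mu$ be the law of the data given that $B(t^*,\varepsilon_n)$ contains exactly one discovery $\ct$, where $\varepsilon_n=\delta\log(1/\delta)$. Green and Taylor use a slightly smaller ball and also restrict the height. This changes $\Q_\mu$ by $o(1)$ in total variation; see Remark~\ref{rem:window}.

The effect of selection is described by
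\[
s=(u-m)_+,\quad H=A+s\Lambda,\quad G=H\Lambda^{-1}A,\quad h=\lambda+s,\quad \rho_n=\frac sh,\quad \tau_n=h\sqrt p .
\]
Here $H$ is the deterministic equivalent of the observed negative Hessian, and $G$ is the ``Goldilocks'' precision of \citet{GT25}. The smallest standardized eigenvalue of $H$ is $h$, and $\rho_n$ is the share of it that is due to selection.

A \emph{procedure} assigns a set $\cC=\cC_n(Y,\omega,\ct)\subset\R^d$ to each discovery, with $\one\{t\in\cC\}$ jointly measurable. It may depend on $K$, $u_n$ and $\gamma_n$. It is \emph{valid} if
\begin{equation}
\label{eq:valid}
\limsup_n\Q_\mu(t^*\notin\cC)\leq\alpha
\end{equation}
along every regular sequence. It is \emph{weakly valid} if \eqref{eq:valid} holds along every regular sequence with $s=O(\lambda)$. This last restriction is (A6) of \citet{GT25}, which they adopt to simplify their error bounds.

To rule out procedures tailored to one location, we measure size over the neighborhood
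\[
\cN_n(\mu)=\big\{\mu+a\,[K(\cdot,\theta)-K(\cdot,t^*)]:\ 0\leq a\leq\lambda,\ (\theta-t^*)'\Lambda(\theta-t^*)\leq\delta\big\}.
\]
The perturbations have $C^4$ norm $O(\lambda\sqrt\delta)$, and $1-K(x,\theta)=O(\|x-\theta\|^2)$. Hence each member has a unique peak near $t^*$, at distance $O(\sqrt\delta)$, with height $m+O(1)$ and negative Hessian $A+o(\lambda)$. Every sequence drawn from $\cN_n(\mu)$ is therefore regular when $\mu$ is, with the same limits of $\rho_n$ and $\tau_n$.

\subsection{Main results}

\begin{result}[Theorems~\ref{thm:lower} and~\ref{thm:upper}, informal]
Let $\gamma=0$, and let $\mu$ be regular with $\rho_n\to\rho\in(0,1)$. In the worst case over $\cN_n(\mu)$, a weakly valid region has volume $O(\delta^d)$ with limiting probability at most $\alpha^\rho$. A valid ellipsoid attains this probability.
\end{result}

For a sense of scale, one of the settings simulated by \citet{GT25} is a matched signal with $\lambda=m=6$ and $u=8$. There $\rho=1/4$, and the limiting formula gives $\alpha^\rho\approx0.56$ at $\alpha=0.1$.

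Asymptotically, a given peak with $\rho>0$ is rarely discovered. The next result shows that covering such peaks also has a cost at peaks whose probability of discovery stays positive.

\begin{result}[Theorem~\ref{thm:volume}, informal]
Let $\mu$ be regular and matched, with $u=m+O(1)$ and $\gamma=\zeta\delta^2\log(1/\delta)$. Among valid procedures, the smallest worst-case expected volume over $\cN_n(\mu)$ is $\delta^{\min\{d,(d+2+\zeta)/2\}+o(1)}$.
\end{result}

For three-dimensional images without randomization, the optimal order is thus $\delta^{5/2}$, against $\delta^3$ for the Wald ellipsoid.

\section{Distribution of a selected peak}
\label{sec:law}

Write $\check H=-\nabla^2X_{\ct}$ and $\check h=\lambda_{\min}(\Lambda_{\ct}^{-1}\check H)$. The eigenvalues of $G$ have order $\lambda h$, so the natural scale for $\ct-t^*$ is $w=(\lambda h)^{-1/2}$. Note that $1/h\leq w\leq\delta$.

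\begin{proposition}
\label{prop:law}
Let $\mu$ be regular. There is $r_0>0$, depending only on $K,c_0,C_0$, with the following property. Let $\cB\subset B(t^*,r_0)$ be an open window that contains a ball about $t^*$ of radius $\gg\delta$, and let $N$ be the number of discoveries in $\cB$.
\begin{enumerate}
\item[(i)] $\P(N=1)\sim\P(N\geq1)\sim\E N\sim\bar N:=\sqrt{\det H/\det A}\;\Psi\big((u-m)/\sigma\big)$.
\item[(ii)] Given $N=1$, put $Z=\sigma^{-1}G^{1/2}(\ct-t^*)$. The law of $(Z,X_{\ct})$ is within $o(1)$ in total variation of $N(0,I)\otimes\nu$, where $\nu$ is $N(m,\sigma^2)$ truncated to $(u,\infty)$.
\item[(iii)] Given $N=1$, we have $\check h=h+O_P(1)$. Uniformly over $x\in B(t^*,r_0)$, we have $\|\nabla^2X_x+H\|\leq Ch\|x-t^*\|+o_P(h)$, and $-\nabla^2X_x\succeq H/2$ with probability tending to one.
\item[(iv)] The expected number of discoveries in $B(t^*,r_0)\setminus B(t^*,\varepsilon_n)$ is $o(\delta^k\bar N)$ for every $k$.
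\end{enumerate}
\end{proposition}

\begin{remark}
\label{rem:window}
By (i), the events $\{N=1\}$ for different windows agree up to relative error $o(1)$. Conditioning on any of them therefore gives $\Q_\mu$ up to $o(1)$ in total variation. This lets us compare nearby signals on a common window. The proof also shows that discoveries with $|X_t-m-s|>L_n$ may be ignored, for any $L_n\to\infty$.
\end{remark}

The central statistic is the \emph{overshoot} $D=Y_{\ct}-u$. The field $\xi=(\sqrt\gamma\,\epsilon-\omega)/\sigma$ is a copy of $\epsilon$ that is independent of $X$, and $Y=(1-p)X+p\mu+\sqrt p\,\xi$. Thus
\begin{equation}
\label{eq:D}
D=(1-p)(X_{\ct}-u)-p(u-\mu_{\ct})+\sqrt p\,\xi_{\ct},
\end{equation}
where $\xi_{\ct}$ is standard normal and independent of $X$.

Let $E_0\sim\mathrm{Exp}(1)$ and $Z_0\sim N(0,1)$ be independent. For $r>0$ and $\tau\geq0$, define
\[
\Sv_{r,\tau}(v)=\P\big(E_0/r-r\tau^2+\tau Z_0>v\big).
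\]
This function is jointly continuous and non-increasing in $r$, and $\Sv_{r,0}(v)=e^{-rv}$ for $v\geq0$.

\begin{lemma}
\label{lem:overshoot}
Let $\mu$ be regular with $s\to\infty$. Under $\Q_\mu$,
\[
hD=E_n/\rho_n-\rho_n\tau_n^2+\tau_n\xi_{\ct}+O_P(p),
\]
where $E_n$ is independent of $\xi_{\ct}$ and converges to $\mathrm{Exp}(1)$ in total variation. In particular, if $\rho_n\to\rho\in(0,1]$ and $\tau_n\to\tau<\infty$, then $hD$ has limiting survival function $\Sv_{\rho,\tau}$.
\end{lemma}

\begin{lemma}
\label{lem:laplace}
Let $\mu$ be regular and $\gamma\to0$. Under $\Q_\mu$, uniformly over $\|x-t^*\|\leq Lw$ for each fixed $L$,
\begin{equation}
\label{eq:grad}
\nabla Y_x=H(\ct-x)+o_P(hw).
\end{equation}
If $a\asymp h$, and $\Theta\subset B(t^*,r_0)$ contains a ball about $t^*$ of radius $\gg w$, then
\[
J:=e^{-au}\Big(\frac a{2\pi}\Big)^{d/2}\sqrt{\det H}\int_\Theta e^{aY_\theta}\,d\theta=(1+o_P(1))\,e^{aD}.
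\]
\end{lemma}

The three results are proved in Section~\ref{sec:pf-law}. The integral in Lemma~\ref{lem:laplace} will be a likelihood ratio. The lemma says that, to leading order, it depends on the data only through the overshoot.

\section{Probability of localization}
\label{sec:prob}

\subsection{Lower bound}

For $\rho\in(0,1)$ and $\tau<\infty$, define
\[
\beta(\alpha,\rho,\tau)=\Sv_{\rho,\tau}\big(\Sv_{1,\tau}^{-1}(\alpha)\big).
\]
Then $\beta<1$, and $\beta(\alpha,\rho,0)=\alpha^\rho$.

\begin{theorem}
\label{thm:lower}
Let $\mu$ be regular, with $\rho_n\to\rho\in(0,1)$ and $\tau_n\to\tau<\infty$. Suppose that either
\begin{enumerate}
\item[(a)] $\cC$ is weakly valid and $\psi_n=O(\delta^d)$; or
\item[(b)] $\cC$ is valid, $\mu$ is matched and $\psi_n=o(\delta^{d/2})$.
\end{enumerate}
Then
\[
\limsup_n\inf_{\tilde\mu\in\cN_n(\mu)}\Q_{\tilde\mu}\big(|\cC|\leq\psi_n\big)\leq\beta(\alpha,\rho,\tau).
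\]
\end{theorem}

In case (b) the loss is polynomial: with limiting probability at least $1-\beta$, the region cannot have a diameter of smaller order than $\sqrt\delta$.

The proof starts from the fact that a valid region cannot often be much smaller than the ellipsoid determined by $G$. Let $\upsilon_d$ be the volume of the unit ball. The next lemma is proved in Section~\ref{sec:pf-prob}.

\begin{lemma}
\label{lem:one}
Let $\mu$ be regular and $\gamma\to0$. Suppose that $\cC$ is valid, or that it is weakly valid and $s=O(\lambda)$. For every $\eta\in(0,1)$,
\[
\limsup_n\Q_\mu\big(|\cC|\sqrt{\det G}\leq\upsilon_d\,\eta^{d+1}\big)\leq\alpha_\eta:=\frac{\alpha+\eta}{1-\eta}.
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:lower}}

In all proofs we use affine coordinates in which $t^*=0$ and $\Lambda=I$. This changes lengths and volumes by bounded factors, and it makes $A$, $H$ and $G$ commute. Let $F=\{|\cC|\leq\psi_n\}$, and fix $\eta>0$ with $\alpha_\eta+\eta<1$. Note that $h\asymp\lambda$ and $\gamma\to0$.

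\paragraph{A flat signal.}
For $0<\ell<\lambda$, put $a=\lambda-\ell$ and
\[
\mu^\circ=\mu-aK(\cdot,0).
\]
This signal has a peak at $0$, with $A^\circ=A-aI$, $\lambda^\circ=\ell$ and $s^\circ=s+a$. Hence $H^\circ=H$ and $h^\circ=h$.

In case (a), take $\ell=\kappa h$ for a constant $0<\kappa<\min\{\eta,1-\rho\}$. Then $\mu^\circ$ is regular and $s^\circ=O(\ell)$. Also $\psi_n\sqrt{\det G^\circ}\leq C\sqrt\kappa$, with $C$ independent of $\kappa$. Choose $\kappa$ so small that this is at most $\upsilon_d\eta^{d+1}$.

In case (b), let $\ell\to\infty$ so slowly that $\ell=o(\lambda)$ and $\psi_n(\ell h)^{d/2}\to0$, and put $\kappa=0$. Then $\mu^\circ$ is matched, hence regular, and $\psi_n\sqrt{\det G^\circ}\to0$.

In both cases $\rho_n^\circ\to1-\kappa$ and $a/h\to\chi:=1-\rho-\kappa>0$. Lemma~\ref{lem:one} gives
\begin{equation}
\label{eq:flat}
\limsup_n\Q_{\mu^\circ}(F)\leq\alpha_\eta .
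\end{equation}

\paragraph{A mixture of sharp signals.}
Let $\Theta=B(0,\sqrt\delta)$ and $\mu^\theta=\mu^\circ+aK(\cdot,\theta)$ for $\theta\in\Theta$. These signals belong to $\cN_n(\mu)$. Take a fixed ball $\cB$ about $0$, small enough to be a window for $\mu^\circ$ and for every $\mu^\theta$. Let $\cS$ be the event that $\cB$ contains exactly one discovery, and let $Q^\circ$ and $Q^\theta$ be the laws given $\cS$. By the Cameron--Martin formula,
\begin{equation}
\label{eq:CM}
\frac{d\P_{\mu^\theta}}{d\P_{\mu^\circ}}=\exp\big(aY_\theta-a\mu^\circ_\theta-a^2/2\big).
\end{equation}
Thus $dQ^\theta/dQ^\circ=e^{aY_\theta}/\E_{Q^\circ}e^{aY_\theta}$. Mix the laws $Q^\theta$ with a density on $\Theta$ proportional to $\E_{Q^\circ}e^{aY_\theta}$. The mixture $\bar Q$ then has $d\bar Q/dQ^\circ$ proportional to the statistic $J$ of Lemma~\ref{lem:laplace}.

Since $w^\circ=(\ell h)^{-1/2}=o(\sqrt\delta)$, that lemma gives $J=(1+o_P(1))e^{aD}$ under $Q^\circ$. Now take any sequence $\theta_n\in\Theta$. Enlarging $\Theta$ to $\cB$ and using $H^{\theta_n}=H+o(h)$, the same lemma gives $J\leq(1+o_P(1))e^{aD}$ under $Q^{\theta_n}$.

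\paragraph{Comparison.}
Choose $v$ with $\Sv_{1-\kappa,\tau}(v)=\alpha_\eta+\eta$, and let $F^*=\{J>e^{\chi v}\}$. By Lemma~\ref{lem:overshoot},
\[
Q^\circ(F^*)\to\alpha_\eta+\eta,\qquad \limsup_n\sup_{\theta\in\Theta}Q^\theta(F^*)\leq\Sv_{\rho,\tau}(v).
\]
By \eqref{eq:flat}, $Q^\circ(F)\leq Q^\circ(F^*)$ for large $n$. The Neyman--Pearson lemma then gives
\[
\inf_\theta Q^\theta(F)\leq\bar Q(F)\leq\bar Q(F^*)\leq\Sv_{\rho,\tau}(v)+o(1).
\]
By Remark~\ref{rem:window} we may replace $Q^\theta$ with $\Q_{\mu^\theta}$. As $\eta\to0$ we have $\kappa\to0$ and $v\to\Sv_{1,\tau}^{-1}(\alpha)$, which proves the theorem. \qed

\subsection{A region that attains the bound}

We use the overshoot to bound $\rho_n$ from above, and inflate the Wald ellipsoid accordingly. Define
\[
\hat\rho=\sup\big\{r\in(0,1]:\ \Sv_{r,\check h\sqrt p}(\check hD)\geq r\alpha\big\},\qquad
\hat q=\min\Big\{\check h,\ \frac{q\big((1-\hat\rho)\alpha\big)}{1-\hat\rho}\Big\},
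\]
with $\hat q=\check h$ if $\hat\rho=1$. The region is
\[
\cC^\star=\big\{t:\ (1-p)\,(\ct-t)'\check H\Lambda_{\ct}^{-1}\check H(\ct-t)\leq\hat q\big\}.
\]
This is a Bonferroni construction in the manner of \citet{BB94}, in which the division of $\alpha$ depends on the nuisance parameter. The preliminary bound receives $\rho\alpha$ and the ellipsoid receives $(1-\rho)\alpha$. This choice gives the sharp constant and also recovers the usual critical value when $\rho=0$.

\begin{theorem}
\label{thm:upper}
For any thresholds $u_n$ and bounded $\gamma_n$, the procedure $\cC^\star$ is valid. Along every regular sequence, $\diam\cC^\star=O_P(\sqrt\delta)$ and the following hold.
\begin{enumerate}
\item[(a)] If $\rho_n\to\rho\in(0,1)$ and $\tau_n\to\tau<\infty$, then
\[
\lim_{M\to\infty}\liminf_n\inf_{\tilde\mu\in\cN_n(\mu)}\Q_{\tilde\mu}(\diam\cC^\star\leq M\delta)=\beta(\alpha,\rho,\tau).
\]
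\item[(b)] If $\rho_n\to\rho<1$ and $\tau_n\to\infty$, then $\diam\cC^\star=O_P(\delta)$.
\item[(c)] If $\rho_n\to0$, then $\hat q\to q(\alpha)$ in probability and $\diam\cC^\star=O_P(\delta)$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:pf-prob}.

\begin{remark}
Let $\gamma=0$. By (c), $\cC^\star$ is asymptotically the Wald ellipsoid wherever \citet{GT25} prove that ellipsoid valid. Also, $\hat\rho<1$ exactly when $Y_{\ct}>u+\log(1/\alpha)/\check h$. A discovery must therefore clear a second threshold, set by its flattest direction, before it is localized at rate $\delta$.
\end{remark}

\begin{corollary}
\label{cor:iff}
Let $\mu$ be regular with $s=O(\lambda)$. A weakly valid procedure with $|\cC|=O_P(\delta^d)$ uniformly over $\cN_n(\mu)$ exists if and only if
\[
\delta\min\{(u-m)_+,\ \gamma^{-1/2}\}\to0 .
\]
In that case the valid procedure $\cC^\star$ has this property.
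\end{corollary}

\begin{proof}
We have $\rho_n\asymp s\delta$, $\tau_n\asymp\sqrt\gamma/\delta$ and $\limsup\rho_n<1$. If the condition fails, Theorem~\ref{thm:lower}(a) applies along a subsequence. If it holds, every subsequence has a further subsequence to which Theorem~\ref{thm:upper}(b) or (c) applies. The same is true for any sequence drawn from $\cN_n(\mu)$.
\end{proof}

\section{Expected volume and randomization}
\label{sec:volume}

We turn to moderate selection pressure, $u=m+O(1)$. Here the Wald ellipsoid has nominal asymptotic coverage at $\mu$. A valid procedure must also cover at weaker peaks, and we measure the cost by
\[
\mathcal R_n(\cC)=\sup_{\tilde\mu\in\cN_n(\mu)}\E_{\Q_{\tilde\mu}}|\cC| .
\]

\begin{theorem}
\label{thm:volume}
Let $\mu$ be regular and matched, with $u=m+O(1)$. Let $\gamma=\zeta\delta^2\log(1/\delta)$ for a fixed $\zeta\geq0$, and put $d_\zeta=\min\{d,(d+2+\zeta)/2\}$.
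\begin{enumerate}
\item[(a)] Every valid procedure has $\mathcal R_n(\cC)\geq\delta^{d_\zeta+o(1)}$, and $\mathcal R_n(\cC^\star)\leq\delta^{d_\zeta+o(1)}$.
\item[(b)] If $\zeta=0$ or $\zeta>d-2$, then every valid procedure has $\liminf_n\delta^{-d_\zeta}\mathcal R_n(\cC)>0$, and $\mathcal R_n(\cC^\star)=O(\delta^{d_\zeta})$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:pf-volume}. The exponent has a simple explanation. Without randomization, the overshoot is $O(\delta)$ with probability of order $\delta$. Such an overshoot is typical of a weak peak, and it forces a volume of about $\delta^{d/2}$. The product $\delta^{1+d/2}$ dominates $\delta^d$ when $d\geq3$. Randomization lowers the probability of an ambiguous overshoot to $\delta^{1+\zeta/2+o(1)}$.

\begin{remark}
For $\mu=\lambda K(\cdot,t^*)$ we have $\delta\sim1/u$. When $d\geq3$, the critical variance is then asymptotic to $(d-2)u^{-2}\log u$, which depends only on the threshold. Randomization of this size, with the threshold raised to $\sigma u$ to preserve the null error rate, changes the probability of discovery by $o(1)$. This follows from Proposition~\ref{prop:law}(i).
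\end{remark}

\section{Exact and marginal coverage}
\label{sec:other}

Theorem~\ref{thm:lower} uses conditional coverage at nearly flat peaks. We consider two ways of relaxing that requirement. Both results are proved in Section~\ref{sec:pf-other}.

\subsection{Exact coverage on a narrow range}

One might hope to extend the asymptotically exact coverage of \citet{GT25} to a small range of $\rho>0$, and give up on flat peaks. This does not improve the bound. The argument is an asymptotic form of the completeness argument for similar tests, which \citet{HT25} use for selected means.

\begin{proposition}
\label{prop:exact}
Fix $0<\rho_1<\rho_2<1$. Suppose that $\Q_\mu(t^*\in\cC)\to1-\alpha$ along every regular sequence with $\tau_n=O(1)$ and $\lim\rho_n\in(\rho_1,\rho_2)$. Then the same holds with $(0,1)$ in place of $(\rho_1,\rho_2)$. Moreover, Theorem~\ref{thm:lower}(a) applies to $\cC$ without the hypothesis of weak validity.
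\end{proposition}

\subsection{Marginal coverage}

Let $\gamma=0$. \citet{GT25} first keep the peaks above a pre-threshold $v\to\infty$. Their Truncated Gaussian test then declares discoveries above
\begin{equation}
\label{eq:TG}
u=v+\{\log(1/\alpha)+o(1)\}/v .
\end{equation}
Their per-comparison miscoverage rate (PCMR) is the expected number of discoveries whose region misses the nearest true peak, divided by the expected number of peaks above $v$. Their Theorem~5 bounds the limiting PCMR for location by $\alpha$ when $s\delta\to0$.

Call a regular sequence \emph{single-peaked} if, throughout $\cT$,
\[
m-\mu_t\geq c\lambda\|t-t^*\|^2,\qquad \|\nabla\mu_t\|\geq c\lambda\|t-t^*\|,\qquad \|\nabla^2\mu_t\|\leq C\lambda .
\]

\begin{proposition}
\label{prop:pcmr}
Let $K(x,t)=e^{-\|x-t\|^2/2}$, let $\cT$ be the closed unit ball, let $\gamma=0$, and let $u$ satisfy \eqref{eq:TG}. Suppose that $\limsup\mathrm{PCMR}\leq\alpha$ along every single-peaked sequence with $s=O(\lambda)$. Fix $b_1,b_2\in(0,1)$, and let $\mu_t=b_1v\,e^{-b_2\|t\|^2/2}$. Then for every $M$,
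\[
\limsup_n\inf_{\tilde\mu\in\cN_n(\mu)}\Q_{\tilde\mu}\big(|\cC|\leq M\delta^d\big)\leq\alpha^{\rho b_1(1-b_2)}<1,
\qquad \rho=\frac{1-b_1}{1-b_1+b_1b_2}.
\]
\end{proposition}

Thus the condition $s\delta\to0$ cannot be deleted from the marginal guarantee, either for the Wald ellipsoid or for any other region whose volume is $O_P(\delta^d)$ uniformly over $\cN_n(\mu)$.

\section{Summary and discussion}
\label{sec:discussion}

For a selected peak, the accuracy of the observed location and the size of a valid confidence region can have different orders. When $(u-m)_+=O(1/\delta)$ and there is no randomization, the threshold condition of \citet{GT25} is necessary as well as sufficient for regions of the Wald order. For matched signals in three or more dimensions, coverage at weak peaks inflates the expected volume even under moderate selection pressure. A vanishing amount of randomization removes both losses in order.

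Some questions remain. The lower bound in Theorem~\ref{thm:volume} uses a matched signal and coverage at peaks with $s\gg\lambda$, and we do not claim it for other shapes or for weakly valid procedures. At $\zeta=d-2>0$ we determine the expected volume only up to a factor $\delta^{o(1)}$. The coverage of $\cC^\star$ is established to first order, and we have not studied its behavior at finite curvature. Finally, all of our results take the covariance as known.

\begin{thebibliography}{99}
\bibitem[Adler and Taylor(2007)]{AT07} R.~J. Adler and J.~E. Taylor. \emph{Random Fields and Geometry}. Springer, 2007.
\bibitem[Aza\"is and Wschebor(2009)]{AW09} J.-M. Aza\"is and M.~Wschebor. \emph{Level Sets and Extrema of Random Processes and Fields}. Wiley, 2009.
\bibitem[Berger and Boos(1994)]{BB94} R.~L. Berger and D.~D. Boos. P values maximized over a confidence set for the nuisance parameter. \emph{J. Amer. Statist. Assoc.}, 89:1012--1016, 1994.
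\bibitem[Cheng and Schwartzman(2017)]{CS17} D.~Cheng and A.~Schwartzman. Multiple testing of local maxima for detection of peaks in random fields. \emph{Ann. Statist.}, 45:529--556, 2017.
\bibitem[Davenport et~al.(2022)]{DNS22} S.~Davenport, T.~E. Nichols and A.~Schwartzman. Confidence regions for the location of peaks of a smooth random field. arXiv:2208.00251, 2022.
\bibitem[Dufour(1997)]{Duf97} J.-M. Dufour. Some impossibility theorems in econometrics with applications to structural and dynamic models. \emph{Econometrica}, 65:1365--1387, 1997.
\bibitem[Fithian et~al.(2014)]{FST14} W.~Fithian, D.~Sun and J.~Taylor. Optimal inference after model selection. arXiv:1410.2597, 2014.
\bibitem[Gleser and Hwang(1987)]{GH87} L.~J. Gleser and J.~T. Hwang. The nonexistence of $100(1-\alpha)\%$ confidence sets of finite expected diameter in errors-in-variables and related models. \emph{Ann. Statist.}, 15:1351--1362, 1987.
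\bibitem[Green and Taylor(2025)]{GT25} A.~Green and J.~Taylor. Inference for location and height of peaks of a standardized field after selection. arXiv:2512.04059, 2025.
\bibitem[Hoff and Tokdar(2025)]{HT25} P.~Hoff and S.~Tokdar. Selective and marginal selective inference for exceptional groups. arXiv:2509.13538, 2025.
\bibitem[Kivaranovic and Leeb(2020)]{KL20} D.~Kivaranovic and H.~Leeb. A (tight) upper bound for the length of confidence intervals with conditional coverage. arXiv:2007.12448, 2020.
\bibitem[Kivaranovic and Leeb(2021)]{KL21} D.~Kivaranovic and H.~Leeb. On the length of post-model-selection confidence intervals conditional on polyhedral constraints. \emph{J. Amer. Statist. Assoc.}, 116:845--857, 2021.
\bibitem[Ota(2026)]{Ota26} H.~Ota. Poisson geometry of selective inference in proportional dimensions. arXiv:2612.41785, 2026.
\bibitem[Pratt(1961)]{Pra61} J.~W. Pratt. Length of confidence intervals. \emph{J. Amer. Statist. Assoc.}, 56:549--567, 1961.
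\bibitem[Siegmund and Worsley(1995)]{SW95} D.~O. Siegmund and K.~J. Worsley. Testing for a signal with unknown location and scale in a stationary Gaussian random field. \emph{Ann. Statist.}, 23:608--639, 1995.
\bibitem[Siegmund and Yakir(2000)]{SY00} D.~Siegmund and B.~Yakir. Tail probabilities for the null distribution of scanning statistics. \emph{Bernoulli}, 6:191--213, 2000.
\bibitem[Tian and Taylor(2018)]{TT18} X.~Tian and J.~Taylor. Selective inference with a randomized response. \emph{Ann. Statist.}, 46:679--710, 2018.
\end{thebibliography}

\section{Proofs for Section~\ref{sec:law}}
\label{sec:pf-law}

\subsection{Proof of Proposition~\ref{prop:law}}

Put $\Delta_t=m-\mu_t$. If $r_0$ is small, regularity gives $\Delta_t\asymp\lambda\|t\|^2$ and $\|\nabla\mu_t\|\asymp\lambda\|t\|$ on $B(0,r_0)$.

\paragraph{Hessian.}
Write $K_{ij}(x,t)=\nabla_x^i\nabla_t^jK(x,t)$. Since the variance is constant, $X_t$ and $\nabla X_t$ are independent and $K_{20}(t,t)=-\Lambda_t$. Let $R^t$ be the residual field after regressing $X-\mu$ on its value and gradient at $t$. Let $M_t$ be the supremum of $\|\nabla^2R^t_x\|$ over $x\in B(0,r_0)$. It is independent of $(X_t,\nabla X_t)$, and it has sub-Gaussian tails uniformly in $t$ and $n$ by the Borell--TIS inequality \citep{AT07}.

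Write $y=m+s+z$. Given $X_t=y$ and $\nabla X_t=0$,
\begin{equation}
\label{eq:regress}
-\nabla^2X_x=-\nabla^2\mu_x-(s+z+\Delta_t)K_{20}(x,t)+K_{21}(x,t)\Lambda_t^{-1}\nabla\mu_t-\nabla^2R_x^t .
\end{equation}
Consequently, for $x,t\in B(0,r_0)$,
\begin{align}
\|\nabla^2X_x+H\|&\leq Ch(\|x\|+\|t\|)+C|z|+M_t,\label{eq:hess1}\\
\|\nabla^2X_t+A+s\Lambda_t\|&\leq C\lambda\|t\|+C|z|+M_t.\label{eq:hess2}
\end{align}
Shrink $r_0$ so that $Cr_0\leq1/4$ in \eqref{eq:hess1}.

\paragraph{Local expansion.}
By the Kac--Rice formula \eqref{eq:KR}, the locations and heights of discoveries have intensity
\[
\varrho(t,y)=\E\big[\det(-\nabla^2X_t)\one\{\nabla^2X_t\prec0\}\mid X_t=y,\nabla X_t=0\big]\,f_{X_t}(y)\,f_{\nabla X_t}(0),\qquad y>u,
\]
where
\begin{equation}
\label{eq:height}
f_{X_t}(y)=f_{X_0}(y)\exp\big(-\{(s+z)\Delta_t+\Delta_t^2/2\}/\sigma^2\big).
\end{equation}
Fix $L$, and consider $\|t\|<Lw$ and $|z|<L$. By \eqref{eq:hess1}, the conditional expectation is $(1+o(1))\det H$. Moreover
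\[
\Delta_t=O(1/h),\qquad s\Delta_t=\tfrac s2\,t'At+O(w),\qquad \nabla\mu_t'\Lambda_t^{-1}\nabla\mu_t=t'A^2t+O(w).
\]
Since $G=A^2+sA$, it follows that uniformly on this set
\begin{equation}
\label{eq:local}
\varrho(t,y)=(1+o(1))\,\bar N\,\varphi(t)\,\nu(y),
\end{equation}
where $\varphi$ is the density of $N(0,\sigma^2G^{-1})$ and $\nu(y)$ is the density of $\nu$.

\paragraph{Tails.}
On all of $B(0,r_0)$, the conditional expectation is at most $C(h+|y-\mu_t|)^d$, and $f_{\nabla X_t}(0)\leq Ce^{-c\lambda^2\|t\|^2}$. If $u\geq m$, then $z\geq0$, and \eqref{eq:height} gives $f_{X_t}(y)\leq f_{X_0}(y)e^{-cs\lambda\|t\|^2}$. If $u<m$, then $s=0$ and $\Psi((u-m)/\sigma)\geq1/2$, so we may integrate over all $y\in\R$. In both cases $z$ is uniformly sub-Gaussian under $\nu$, and $h^d\Psi((u-m)/\sigma)\asymp\bar Nw^{-d}$. We obtain
\begin{equation}
\label{eq:tail}
\int_u^\infty\varrho(t,y)\,dy\leq C\bar Nw^{-d}e^{-c\|t\|^2/w^2}.
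\end{equation}
This proves (iv), because $\varepsilon_n/w\geq\log\lambda$. For $\|t\|<Lw$ and large $n$ we have $\Delta_t\leq1$, so \eqref{eq:height} also gives
\begin{equation}
\label{eq:tail2}
\varrho(t,y)\leq C\bar Nw^{-d}e^{-c\|t\|^2/w^2}(1+|z|)^de^{|z|}\nu(y).
\end{equation}

\paragraph{Uniqueness.}
Call a discovery \emph{good} if $\|t\|<Lw$, $|z|<L$ and $M_t<L$. The expected number of other discoveries in $B(0,r_0)$ is at most $(\eta_L+o(1))\bar N$, where $\eta_L\to0$ as $L\to\infty$. For the first two conditions this follows from \eqref{eq:tail} and \eqref{eq:tail2}. For the third, insert $\one\{M_t\geq L\}$ in \eqref{eq:KR} and use the Cauchy--Schwarz inequality.

For large $n$, a good discovery lies in $\cB$, and \eqref{eq:hess1} gives $-\nabla^2X_x\succeq H/2$ on all of $B(0,r_0)$. It is then the only critical point in that ball. If $N_g$ counts good discoveries, we conclude that
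\[
\E N_g\leq\P(N=1)\leq\P(N\geq1)\leq\E N\leq\E N_g+(\eta_L+o(1))\bar N .
\]
Let $n\to\infty$ and then $L\to\infty$. Together with \eqref{eq:local}, this proves (i) and (ii), and shows that $\|\ct\|/w$, $z$ and $M_{\ct}$ are tight given $N=1$. Part (iii) now follows from \eqref{eq:hess1}, \eqref{eq:hess2} and $\lambda w\leq1$. \qed

\subsection{Proof of Lemma~\ref{lem:overshoot}}

Put $E_n=(1-p)s(X_{\ct}-u)$. Under $\nu$, its density is proportional to $\exp(-x-\sigma^2x^2/(2s^2))$ on $x>0$, which converges in $L^1$ to $e^{-x}$. Proposition~\ref{prop:law}(ii) transfers this convergence to $\Q_\mu$, and also gives $u-\mu_{\ct}=s+O_P(1/h)$. Substitute into \eqref{eq:D}. \qed

\subsection{Proof of Lemma~\ref{lem:laplace}}

Since $Y=(1-p)X+p\mu+\sqrt p\,\xi$ and $p\to0$, we have
\[
\nabla Y_{\ct}=p\nabla\mu_{\ct}+\sqrt p\,\nabla\xi_{\ct}=o_P(1).
\]
The Hessian bounds of Proposition~\ref{prop:law}(iii) also hold for $Y$, with $H/3$ in place of $H/2$. As $hw\geq1$, this gives \eqref{eq:grad}.

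Now substitute $\theta=\ct+(aH)^{-1/2}x$. Uniformly over bounded $x$,
\[
a(Y_\theta-Y_{\ct})=-\|x\|^2/2+o_P(1).
\]
With probability tending to one, the left side is at most $\|x\|-\|x\|^2/6$ throughout $\Theta$, and the range of $x$ contains any given ball. Integrating proves the claim. \qed

\section{Proofs for Section~\ref{sec:prob}}
\label{sec:pf-prob}

\subsection{Proof of Lemma~\ref{lem:one}}

Let $\mathcal E=\{t:t'Gt\leq\eta^2\}$, and take any sequence $t=t_n\in\mathcal E$. Put
\begin{equation}
\label{eq:shift}
g=-\Lambda_t^{-1}\nabla\mu_t,\qquad \mu^{[t]}=\mu+K_{01}(\cdot,t)\,g .
\end{equation}
Then $g=At+o(\lambda w)=O(1)$. The signal $\mu^{[t]}$ has a critical point at $t$, with height $\mu_t=m+o(1)$ and negative Hessian $A+O(1)$. It is regular, and its values of $\lambda$ and $h$ are asymptotic to those of $\mu$. Hence \eqref{eq:valid} applies to it.

Condition both laws on a common fixed window. By the Cameron--Martin formula, their likelihood ratio is proportional to $e^U$, where $U=g'\nabla Y_t$. By \eqref{eq:grad} and $\lambda hw^2=1$, the variable $U$ is tight under both laws, and under $\mu$ it satisfies
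\[
U=t'G(\ct-t)+o_P(1).
\]
Pass to a subsequence on which $G^{1/2}t\to x$, so that $\|x\|\leq\eta$. By Proposition~\ref{prop:law}(ii) and Lemma~\ref{lem:UI}, the likelihood ratio is uniformly integrable and converges in law to that of $N(x,I)$ with respect to $N(0,I)$. The limiting total variation distance is therefore at most $\|x\|\leq\eta$. Since the sequence $t_n$ was arbitrary,
\[
\limsup_n\sup_{t\in\mathcal E}\Q_\mu(t\notin\cC)\leq\alpha+\eta .
\]
Fubini's theorem gives $\E_{\Q_\mu}|\mathcal E\setminus\cC|\leq(\alpha+\eta+o(1))|\mathcal E|$. If $|\cC|\leq\eta|\mathcal E|$, then $|\mathcal E\setminus\cC|\geq(1-\eta)|\mathcal E|$. The claim follows from Markov's inequality and $|\mathcal E|=\upsilon_d\eta^d/\sqrt{\det G}$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

For $b>0$, put $\Tv_b(x)=\P(E_0/b-pb+\sqrt p\,Z_0>x)$. This is non-increasing in $b$, and
\[
\hat\rho=\sup\{r\in(0,1]:\ \Tv_{r\check h}(D)\geq r\alpha\}.
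\]
The set in braces is the interval $(0,\hat\rho]$.

\paragraph{Coverage.}
Passing to a subsequence, assume that $\rho_n\to\rho\in[0,1]$. By Proposition~\ref{prop:law}, the quadratic form defining $\cC^\star$, evaluated at $t^*=0$, is
\[
W=(1+o_P(1))\,Z'HA^{-1}Z\leq(1+o_P(1))\,\|Z\|^2\,h/\lambda .
\]
Thus $W=o_P(\check h)$, and the cap $\check h$ in the definition of $\hat q$ does not affect limiting coverage. If $\rho=0$, then $h/\lambda\to1$ and the uncapped critical value is at least $q(\alpha)$. Hence \eqref{eq:valid} holds.

Suppose that $\rho>0$, so that $s\to\infty$. By Lemma~\ref{lem:overshoot},
\[
D=E_n/s-ps+\sqrt p\,\xi_{\ct}+O_P(p/h).
\]
The remainder vanishes if $p=0$, and otherwise $\Tv_s$ is Lipschitz with constant $p^{-1/2}$. Hence $\Tv_s(D)$ is asymptotically uniform, and the event $\{\Tv_s(D)\geq\alpha s/\check h\}$ has limiting probability $1-\rho\alpha$. On this event $\hat\rho\geq\min\{1,s/\check h\}$. Since $\check h-s=\lambda+O_P(1)$,
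\[
1-\hat\rho\leq(1+o_P(1))\,\lambda/h .
\]
The function $x\mapsto q(x\alpha)/x$ is decreasing. On this event, a miss therefore requires
\[
(1+o_P(1))\|Z\|^2>q\big((1+o_P(1))(1-\rho_n)\alpha\big),
\]
which has limiting probability $(1-\rho)\alpha$. The total limiting miscoverage is at most $\rho\alpha+(1-\rho)\alpha=\alpha$.

\paragraph{Size.}
We have $\diam\cC^\star\leq C\sqrt{\hat q}/\check h$. As $\hat q\leq\check h$, this is $O_P(\sqrt\delta)$. On the event $\{\hat\rho\leq r,\ \check h\geq h/2\}$, with $r<1$, it is at most $C_r\delta$.

For (a), note that $\Tv_{r\check h}(D)<r\alpha$ implies $\hat\rho\leq r$. By Lemma~\ref{lem:overshoot}, the first event has limiting probability $\Sv_{\rho,\tau}(\Sv_{r,\tau}^{-1}(r\alpha))$ along any sequence drawn from $\cN_n(\mu)$. This tends to $\beta$ as $r\uparrow1$. The reverse inequality follows from Theorem~\ref{thm:lower}(a).

For (b) and (c), it suffices to show that $\hat\rho\leq\rho+o_P(1)$. Fix $\rho<r'<r<1$. With probability tending to one, $\Tv_{r\check h}(D)\leq\Tv_{r'h}(D)$. The right side is the survival function of $E_0/r'+\tau_nZ_0$, evaluated at
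\[
hD+r'\tau_n^2\geq(1-p)h(X_{\ct}-u)+(r'-\rho_n)\tau_n^2+O_P(\tau_n),
\]
where we used \eqref{eq:D}. We check along subsequences that this argument, divided by $1+\tau_n$, tends to infinity in probability. If $\tau_n\to\infty$, the second term suffices. If $\tau_n$ is bounded and $\rho=0$, the first term suffices, because the density of $\nu$ is at most $C(1+s)=o(h)$. Hence $\Tv_{r\check h}(D)\to0$ in probability, and $\hat\rho\leq r$ with probability tending to one. \qed

\section{Proofs for Section~\ref{sec:volume}}
\label{sec:pf-volume}

Throughout this section $h\sim\lambda$ and $p\lambda^2=(1+o(1))\,\zeta\log\lambda$.

\subsection{Proof of Theorem~\ref{thm:volume}: lower bounds}

Lemma~\ref{lem:one}, applied at $\mu$ with $\alpha_\eta<1$, gives $\mathcal R_n(\cC)\geq c\delta^d$. It remains to obtain the exponent $(d+2+\zeta)/2$.

Let $\psi_n=o(\delta^{d/2})$ and $F=\{|\cC|\leq\psi_n\}$. Define $\ell,a,\mu^\circ,\mu^\theta,\Theta,\cS$ and $Q^\circ$ as in case (b) of the proof of Theorem~\ref{thm:lower}. Now $s^\circ=a+u-m$, and $H^\circ=h^\circ I$ with $h^\circ=\lambda+u-m$. Define $J$ using $H^\circ$. Lemma~\ref{lem:one}, with $\eta$ arbitrarily small, gives $\liminf Q^\circ(F^c)\geq1-\alpha$.

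Integrating \eqref{eq:CM} over $\Theta$ yields
\[
\sup_{\theta\in\Theta}\P_{\mu^\theta}(\cS\cap F^c)\int_\Theta e^{a\mu_\theta^\circ+a^2/2}\,d\theta
\geq\P_{\mu^\circ}(\cS)\;e^{au}\Big(\frac{2\pi}{ah^\circ}\Big)^{d/2}\,\E_{Q^\circ}[J\one_{F^c}].
\]
On $\Theta$ we have $\mu_\theta^\circ=m^\circ-(1+o(1))\ell\|\theta\|^2/2$, and $(a\ell)^{-1/2}=o(\sqrt\delta)$. Together with Proposition~\ref{prop:law}(i), this gives
\[
\int_\Theta e^{a\mu_\theta^\circ}\,d\theta\sim e^{am^\circ}\Big(\frac{2\pi}{a\ell}\Big)^{d/2},
\qquad
\P_{\mu^\circ}(\cS)\sim\Big(\frac{h^\circ}\ell\Big)^{d/2}\,\frac{e^{-(1-p)(s^\circ)^2/2}}{\lambda\sqrt{2\pi}} .
\]
The factors that depend on $d$ cancel. Since $u-m^\circ=s^\circ$ and $s^\circ-a=u-m$, we obtain
\begin{equation}
\label{eq:rare}
\sup_\theta\P_{\mu^\theta}(\cS\cap F^c)\geq(1+o(1))\,\delta\,\phi(u-m)\,e^{p(s^\circ)^2/2}\,\E_{Q^\circ}[J\one_{F^c}].
\end{equation}
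Here $e^{p(s^\circ)^2/2}=\delta^{-\zeta/2+o(1)}$. By Lemmas~\ref{lem:overshoot} and~\ref{lem:laplace}, under $Q^\circ$,
\[
\log J=aD+o_P(1)=-(\zeta+o_P(1))\log\lambda .
\]
Because $Q^\circ(F^c)$ is bounded away from zero, the right side of \eqref{eq:rare} is at least $\delta^{1+\zeta/2+o(1)}$. If $\zeta=0$, then $D>0$, and the right side is at least $c\delta$.

By Proposition~\ref{prop:law}(iv), the probability under $\mu^\theta$ that the discovery lies outside the ball defining $\Q_{\mu^\theta}$ is $o(\delta^k)$ for every $k$, uniformly in $\theta$. Hence
\[
\Q_{\mu^\theta}(F^c)\geq\P_{\mu^\theta}(\cS\cap F^c)-o(\delta^k).
\]
It follows that $\mathcal R_n(\cC)\geq\psi_n\delta^{1+\zeta/2+o(1)}$. Taking $\psi_n=\delta^{d/2}/\log\lambda$ proves the lower bound in (a).

If $\zeta=0$, we have shown that $\mathcal R_n(\cC)\geq c\psi_n\delta$ eventually, for every sequence $\psi_n=o(\delta^{d/2})$. Suppose that $\mathcal R_n(\cC)=\eta_n\delta^{1+d/2}$ with $\eta_n\to0$ along a subsequence. The choice $\psi_n=\sqrt{\eta_n}\,\delta^{d/2}$ gives a contradiction. If $\zeta>d-2$, then $d_\zeta=d$, and the bound $c\delta^d$ suffices. This proves the lower bound in (b). \qed

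\subsection{Proof of Theorem~\ref{thm:volume}: upper bounds}

Take any sequence from $\cN_n(\mu)$, and denote it again by $\mu$. It is regular and has $u=m+O(1)$, so the probability of selection is bounded away from zero.

We have $|\cC^\star|\leq C\hat q^{d/2}/\det\check H$. Sum this over the discoveries in $B(0,C\varepsilon_n)$ and apply \eqref{eq:KR}. The determinant cancels. Since $\int_{B(0,C\varepsilon_n)}f_{\nabla X_t}(0)\,dt\leq C\delta^d$, we obtain
\begin{equation}
\label{eq:evol}
\E_{\Q_\mu}|\cC^\star|\leq C\delta^d\sup_{\|t\|\leq C\varepsilon_n}\int_u^\infty\E\big[\hat q^{d/2}\one\{\check H\succ0\}\mid X_t=y,\nabla X_t=0\big]f_{X_t}(y)\,dy,
\end{equation}
where all statistics are evaluated at $t$. Fix $r\in(0,1)$ and split the integral into three parts.

First, if $\hat\rho\leq r$, then $\hat q\leq C_r$.

Second, if $\check h<r\lambda$, then $\hat q\leq\lambda$. Since $y-\mu_t\geq-C$, equation \eqref{eq:regress} gives $\check h\geq(1-o(1))\lambda-CM_t$. This case therefore has conditional probability at most $Ce^{-c_r\lambda^2}$, and it contributes $o(1)$.

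Third, suppose that $\hat\rho>r$ and $\check h\geq r\lambda$. Put $b=r^2\lambda$. Then $\Tv_b(D)\geq\Tv_{r\check h}(D)\geq r\alpha$, which forces $D\leq-pb+C_r(1/b+\sqrt p)$. By \eqref{eq:D} and $u-\mu_t\leq C$,
\[
(1-p)(y-u)\leq V:=-pb+C_r(1/b+\sqrt p)-\sqrt p\,\xi_t .
\]
The variable $V$ is independent of $X$. Also $\hat q\leq\check h$, and uniformly in $y$,
\[
\E\big[\check h_+^{d/2}\mid X_t=y,\nabla X_t=0\big]f_{X_t}(y)\leq C\lambda^{d/2}.
\]
The third part is therefore at most
\[
C\lambda^{d/2}\,\E V_+\leq\frac{C\lambda^{d/2}}b\,\E e^{bV}
=\frac{C\lambda^{d/2}}b\exp\Big(-\frac{pb^2}2+C_r(1+b\sqrt p)\Big).
\]
Substituting into \eqref{eq:evol} gives
\[
\mathcal R_n(\cC^\star)\leq C_r\big(\delta^d+\delta^{(d+2+r^4\zeta)/2+o(1)}\big),
\]
and the $o(1)$ is absent if $\zeta=0$. Letting $r\uparrow1$ proves (a). If $\zeta>d-2$, fix $r$ with $r^4\zeta>d-2$. This completes the proof of (b). \qed

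\section{Proofs for Section~\ref{sec:other}}
\label{sec:pf-other}

\subsection{Proof of Proposition~\ref{prop:exact}}

Let $\mu$ be regular, with $\rho_n\to\rho\in(0,1)$ and $\tau_n=O(1)$. Choose a compact interval $\mathcal I\subset(0,1)$ whose interior contains $\rho$, $\rho_1$ and $\rho_2$. For $r\in\mathcal I$, put
\[
\mu^{(r)}=\mu+(\rho_n-r)h\,K(\cdot,0).
\]
This signal is regular, has a peak at $0$, and has $h^{(r)}=h$ and $s^{(r)}=rh$. A single fixed window serves all of these signals. Let $Q^{(r)}$ and $Q$ be the conditional laws under $\mu^{(r)}$ and $\mu$. Then
\[
dQ^{(r)}/dQ\propto e^{(\rho_n-r)U},\qquad U=h(Y_0-u).
\]
By \eqref{eq:grad}, $U=hD+O_P(1)$. Lemma~\ref{lem:overshoot} shows that $U$ is tight under $Q$ and under each $Q^{(r)}$.

Take any subsequence on which $(U,\one\{0\in\cC\})$ converges in law under $Q$, with limit $(U_\infty,I_\infty)$. By Lemma~\ref{lem:UI}, for every $r\in\mathcal I$,
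\[
Q^{(r)}(0\in\cC)\to\frac{\E[I_\infty e^{(\rho-r)U_\infty}]}{\E[e^{(\rho-r)U_\infty}]},
\]
and both expectations are finite. The ratio is analytic in the interior of $\mathcal I$ and equals $1-\alpha$ on $(\rho_1,\rho_2)$. It therefore equals $1-\alpha$ at $r=\rho$, so $\E I_\infty=1-\alpha$. This proves the first claim.

The proof of Theorem~\ref{thm:lower}(a) uses coverage only at the shifts \eqref{eq:shift} of $\mu^\circ$. These have $\rho_n\to1-\kappa\in(0,1)$ and $\tau_n=O(1)$, so the second claim follows. \qed

\subsection{Proof of Proposition~\ref{prop:pcmr}}

Here $\lambda=b_1b_2v$ and $s\sim(1-b_1)v$. Thus $\rho_n\to\rho$ and $h/v\to1-b_1(1-b_2)$. Let $\mu^\circ$ be the flat signal in case (a) of the proof of Theorem~\ref{thm:lower}. On $\cT$,
\[
-t'\nabla\mu_t^\circ=\|t\|^2\big(\lambda e^{-b_2\|t\|^2/2}-ae^{-\|t\|^2/2}\big)\geq e^{-1/2}\ell\,\|t\|^2,
\]
so $\mu^\circ$ is single-peaked. Let $\tilde\mu$ be one of its shifts \eqref{eq:shift}. It differs from $\mu^\circ$ by $O(1)$ in $C^2$. On a small fixed ball its negative Hessian is at least $c\ell I$, and outside that ball the inequalities for $\mu^\circ$ persist. Hence $\tilde\mu$ is also single-peaked.

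For a single-peaked signal, the proof of \eqref{eq:tail} applies on all of $\cT$. The expected number of peaks above $v$ is therefore asymptotic to $\bar N$ computed at threshold $v$. By Proposition~\ref{prop:law}(i) and \eqref{eq:TG}, the PCMR at $\tilde\mu$ is at least
\[
(1+o(1))\,\frac{\Psi(u-\tilde m)}{\Psi(v-\tilde m)}\,\Q_{\tilde\mu}(\tilde t^*\notin\cC)
=(1+o(1))\,\alpha^{\tilde s/v}\,\Q_{\tilde\mu}(\tilde t^*\notin\cC).
\]
Since $\tilde s\leq(1+o(1))h$, control of the PCMR implies
\[
\limsup_n\Q_{\tilde\mu}(\tilde t^*\notin\cC)\leq\alpha':=\alpha^{b_1(1-b_2)} .
\]
The proof of Theorem~\ref{thm:lower}(a) now applies at level $\alpha'$, and gives the bound $\beta(\alpha',\rho,0)=(\alpha')^\rho$. \qed

\section{Technical results}

\subsection{Kac--Rice formula with marks}

Let $X$ be a Gaussian field with $C^3$ paths and a nondegenerate gradient on a neighborhood of a closed ball $\cB$. Let $\mathsf m_t$ be a finite-dimensional mark. Assume that $\mathsf m_t$ is a continuous function of $t$ and of a field on a compact set, where that field is jointly Gaussian with $X$ and continuous jointly in $t$ and its argument. For bounded continuous $g$, \citet[Theorem~6.4 and Proposition~6.5]{AW09} give
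\begin{equation}
\label{eq:KR}
\E\sum_{t\in\cB:\,\nabla X_t=0}g(t,\mathsf m_t)
=\int_\cB\E\big[|\det\nabla^2X_t|\;g(t,\mathsf m_t)\mid\nabla X_t=0\big]\,f_{\nabla X_t}(0)\,dt .
\end{equation}
Both sides are integrals of $g$ against finite measures, so the identity extends to all Borel $g\geq0$. We use it with $\mathsf m_t=(X_t,\nabla^2X_t,M_t,\xi_t)$.

\subsection{Exponential tilts}

\begin{lemma}
\label{lem:UI}
Let $Q_n$ and $Q_n'$ be probability measures with $dQ_n'/dQ_n=e^{U_n}/z_n$. If $U_n$ is tight under $Q_n'$, then $e^{U_n}$ is uniformly integrable under $Q_n$.
\end{lemma}

\begin{proof}
Choose $L_0$ with $Q_n'(U_n\leq L_0)\geq1/2$ for all $n$. Then $z_n\leq2e^{L_0}$, and
\[
\E_{Q_n}\big[e^{U_n}\one\{U_n>L\}\big]=z_n\,Q_n'(U_n>L)\leq2e^{L_0}\,Q_n'(U_n>L).
\]
The right side tends to zero as $L\to\infty$, uniformly in $n$.
\end{proof}

\end{document}
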